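\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rota}{\textsc{Rota}}
\newcommand{\gnn}{\textsc{Gnn}}
\newcommand{\arrow}{\textsc{Arrow}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Distributed Serving with Mobile Servers\\ for Requests Invoked over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{distributed serving with mobile servers} (DSMS), the processors of a network invoke requests and must arrange them, by exchanging messages, into queues for $k$ identical servers. Ghodselahi, Kuhn and Turau gave a randomized $O(\log n)$-competitive protocol for networks with $n$ processors, under the restriction that all requests are invoked at the same moment.

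We remove this restriction, assuming that processors have local timers. For every finite set of requests with arbitrary invocation times, our protocol is $O(k\log n)$-competitive against an oblivious adversary. Its ratio remains $O(\log n)$ if the requests are simultaneous. On hierarchically well-separated trees (HSTs), it is deterministic and $O(k)$-competitive. Communication is asynchronous, with latencies bounded by the edge weights. We charge both communication and scheduling delay, and we compare with the offline optimum used in the dynamic analysis of distributed queuing. Without timers, no bound that depends only on $k$ and $n$ is possible, already for $k=2$.

We also prove a lower bound of $\Omega(k+\log n)$ for randomized protocols against oblivious adversaries. The earlier bound for DSMS was $\Omega(\max\{k,\log n/\log\log n\})$, against adaptive adversaries. Our ratio is asymptotically optimal on HSTs for every $k$, and on general networks for constant $k$.
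\end{abstract}

\section{Introduction}

Suppose that $k$ identical servers are placed in a network of $n$ processors. At any moment a processor may invoke a request, of which no other processor is aware. Every request has to be put into the queue of one server, and the processor of the preceding request in that queue has to be told where to send the server next. This is the problem of distributed serving with mobile servers (DSMS), introduced by Ghodselahi, Kuhn and Turau \cite{GKT19}. It contains two older problems.

\para{Distributed $k$-server problem:} Here a request appears only after the previous one has been served \cite{BR97}. The difficulty is to distribute the servers well when information about the demand has to be paid for.

\para{Distributed queuing problem:} Here $k=1$, but requests may overlap in time in any way \cite{HKTW06,GK17}. The difficulty is to order concurrent requests so that neighbors in the queue are close in the network.

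\medskip
The protocol \gnn\ of \cite{GKT19} handles many servers and concurrent requests, but its cost guarantee covers only \emph{one-shot} executions, in which all requests are simultaneous. The restriction is essential for \gnn. Take two sibling leaves of a tree with one server between them, and a second server elsewhere. If the siblings take turns invoking requests, \gnn\ passes the first server back and forth forever, although moving the second one once would suffice.

A protocol for requests over time must therefore decide when a subtree deserves another server. It must do so from outdated information, and it cannot afford to report local activity to every ancestor.

\para{Rota protocol:} Our protocol \rota\ runs on an overlay tree. As in \gnn, a request launches a message that climbs and then descends, reversing links on its way. We call this message a \emph{probe}. There are three new ingredients.

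First, a node sends probes to its children in rounds, and after sixteen rounds it lets one probe climb further. This draws another server into its subtree. Second, a node whose rounds involve only one child lends its round counters to that child. This keeps the depth of the tree out of the competitive ratio. Third, probes only decide where the servers should be. The queues are assembled by a separate mechanism, whose cost is proportional to that of the probes.

\subsection{Our Contribution}

The model is defined in Section~\ref{sec:model}. The cost of a protocol is its communication cost plus the total time that requests wait to be scheduled. The benchmark $\opt$ is that of dynamic distributed queuing \cite{HKTW06,GK17}, with $k$ queues instead of one. For one-shot executions it is the benchmark of \cite{GKT19}.

\begin{theorem}\label{th:graph}
For every asynchronous network with $n\ge2$ processors that have local timers, and every $k\ge1$, there is a randomized DSMS protocol with the following property. For every finite set of requests, invoked at arbitrary times and chosen by an oblivious adversary, its expected cost is $O(k\log n)\cdot\opt$. If the requests are simultaneous, its expected cost is $O(\log n)\cdot\opt$.
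\end{theorem}

We obtain this from a deterministic result for trees.

\begin{theorem}\label{th:hst}
Let the network be an asynchronous HST whose processors have local timers, with servers and requests at the leaves. For every finite set of requests invoked at arbitrary times, \rota\ has cost $O(k)\cdot\opt$. If the requests are simultaneous, its cost is $O(1)\cdot\opt$. The hidden constants do not depend on the tree.
\end{theorem}

To our knowledge, these are the first competitive bounds for DSMS with $k\ge2$ that allow arbitrary invocation times. The next theorem strengthens the lower bound of \cite{GKT19} in its dependence on $n$ and in the type of adversary.

\begin{theorem}\label{th:lb}
For all $k\ge1$ and $n\ge k+2$, there is an unweighted network with $n$ processors on which every randomized DSMS protocol has competitive ratio $\Omega(k+\log n)$ against an oblivious adversary. On an HST of depth one with more than $k$ leaves, the ratio is $\Omega(k)$. Both bounds hold with synchronous communication and a global clock, and even if an additive constant is allowed.
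\end{theorem}

For $k=1$, this shows that the $O(\log n)$ ratio of Ghodselahi and Kuhn \cite{GK17} for distributed queuing is optimal. Timers are the one capability that we add to the model of \cite{GKT19}, and they are needed.

\begin{proposition}\label{pr:timers}
For every $D\ge1$, there is an asynchronous network with three processors and two servers on which every randomized protocol that cannot measure time has competitive ratio at least $D/4$.
\end{proposition}

For growing $k$, a gap between $k+\log n$ and $k\log n$ remains on general networks. Also, for one-shot executions on HSTs we obtain a constant ratio, whereas \gnn\ is exactly optimal there and uses no timers.

\subsection{Further Related Work}

\para{Distributed $k$-server problem:} Bartal and Ros\'en \cite{BR97} translate centralized algorithms into distributed ones and obtain ratios polynomial in $k$ for lines, trees and rings. Their requests are sequential. In the centralized problem, $k$ is a lower bound for deterministic algorithms \cite{MMS90}, while randomization gives $O(\log^2k)$ on HSTs \cite{BCL18}. A recent preprint reports $O(\log^2 k)$ for all metrics \cite{OAI26}. By Theorem~\ref{th:lb}, these savings disappear once communication is charged.

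Our rounds are modeled on the phases of paging algorithms \cite{ST85} and on Double Coverage for trees \cite{CL91}, which pulls servers from all directions at the same rate. A probe resembles a rotor walk \cite{PDDK96} version of the random-walk server algorithm of \cite{CDRS93}. Our potential uses one variable for each subtree and each possible number of servers in it, as in \cite{BCL18}.

\para{Distributed queuing and link reversal:} Link reversal on a fixed tree is the basis of the \arrow\ protocol \cite{Ray89,DH98}. For requests over time, \arrow\ has a ratio logarithmic in the diameter on arbitrary trees \cite{HKTW06} and a constant ratio on HSTs \cite{GK17}. These results concern one server and need no timers. We follow \cite{GK17,GKT19} in passing from HSTs to general networks by a random embedding.

\para{Tracking mobile users:} Alon, Kalai, Ricklin and Stockmeyer \cite{AKRS94} prove an $\Omega(\log n/\log\log n)$ lower bound for tracking a mobile user on several networks, including the hypercube. We also use the hypercube, with an argument that counts the coordinates in which a search moves.

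\section{Model, Problem Statement, and Preliminaries}\label{sec:model}

\subsection{Communication Model}

The network is a connected graph $G$ with $n$ nodes, edge weights at least $1$, and distance function $d_G$. Messages are delivered reliably. In a synchronous execution, the latency of a message over an edge equals the weight of the edge. In an asynchronous execution, an adversary chooses the latencies. As in \cite{GK17,GKT19}, correctness must hold for all finite latencies, and cost bounds assume that no latency exceeds the weight of its edge. Local computation, message length, and the initial setup of the overlay tree are free.

A processor can set a \emph{timer} that expires after a prescribed duration. Our protocol needs no common clock.

\subsection{The DSMS Problem}

The servers start at $k$ distinct nodes, each with a \emph{dummy request} at time $0$. The input is a finite set $\R$ of requests $r=(v_r,t_r)$, where node $v_r$ invokes $r$ at time $t_r\ge0$. A protocol must partition $\R$ into $k$ ordered \emph{schedules}, each preceded by its own dummy request.

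A request $r$ is \emph{scheduled} when the node of its predecessor $r'$ irrevocably records $r$ as the successor of $r'$. For this, $r'$ must have been invoked, and a chain of messages must have led from the invocation of $r$ to $v_{r'}$. The chain may be empty if $v_r=v_{r'}$. After serving $r'$, the server moves on to $v_r$. The \emph{delay} of $r$ is the time from $t_r$ until $r$ is scheduled. The \emph{cost} of an execution is the sum of all message latencies and all delays. In particular, time spent waiting for a timer is paid for whenever it postpones a request.

In a synchronous execution, even an offline protocol needs time $\max\{d_G(v_{r'},v_r),\,t_{r'}-t_r\}$ to schedule $r$ after $r'$. Following \cite{HKTW06,GK17}, we define
\[
\opt=\opt_G=\min\sum_{(r',r)}\max\{d_G(v_{r'},v_r),\;t_{r'}-t_r\}.
\]
The minimum is over all choices of the $k$ schedules, and the sum is over consecutive pairs. For simultaneous requests, $\opt$ is the least total length of the schedules. In general, it is at most the cost of an offline $k$-server solution that serves the requests in order of invocation. The time term cannot be omitted: otherwise two processors that alternate with long pauses would defeat every online protocol, even for $k=1$.

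A protocol is \emph{$c$-competitive} if its expected cost is at most $c\cdot\opt$ on every input. An oblivious adversary fixes $\R$ without seeing the random choices. In our upper bounds the latencies may depend on these choices.

\subsection{Hierarchically Well-Separated Trees (HSTs)}

For $\alpha>1$, an \emph{$\alpha$-HST} \cite{Bar96} is a rooted tree with all leaves at the same depth, in which the edges at the leaves have weight $1$ and the weights grow by a factor $\alpha$ per level. An HST is an $\alpha$-HST for some $\alpha>1$.

An \emph{overlay} of $G$ is a $16$-HST $T$, with all weights scaled by a common factor, whose leaves are the processors that can hold servers or invoke requests. Each internal node is simulated by some processor. We require that the processors at the two ends of a tree edge have distance in $G$ at most the weight of that edge.

\begin{lemma}\label{le:overlay}
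Every network has a random overlay with $\E[d_T(a,b)]=O(\log n)\cdot d_G(a,b)$ for all leaves $a,b$. An HST with servers and requests at its leaves has an overlay with $d_T(a,b)\le35\,d_G(a,b)$.
\end{lemma}
\begin{proof}
By \cite{FRT04}, there is a random $16$-HST on the processors whose distances dominate $d_G$ and exceed it by an expected factor $O(\log n)$ for each pair. Let a leaf below each internal node simulate that node. The ends of an edge of weight $w$ are then simulated at distance less than $3w$, so it suffices to triple the weights.

The leaves of an HST form an ultrametric with distances at least $2$. Take as nodes of height $i$ the classes of the relation $d_G\le16^i$, and give weight $16^i$ to the edges just below them. Again let each node be simulated by a leaf below it. Two leaves whose common ancestor has height $i$ satisfy $d_G>16^{i-1}$ and $d_T<2\cdot16^{i}\cdot\frac{16}{15}<35\cdot16^{i-1}$.
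\end{proof}

From now on $T$ is an overlay, and $\opt_T$ is defined with $d_T$ in place of $d_G$. We write $T_v$ for the subtree of a node $v$. \emph{Edge $v$} joins a non-root node $v$ to its parent and has weight $w_v$. For an internal node $v$, the edges to its children have weight $\bar w_v$. Thus $w_v=16\bar w_v$, and a path from $v$ down to a leaf has weight less than $w_v/15$.

\section{The Distributed Rota Protocol}\label{sec:protocol}

\subsection{Description of Rota}

\para{Messages:} When a node \emph{issues} a message on edge $u$, it keeps the message for $w_u$ time units and then transmits it. Sequence numbers ensure that each direction of each edge delivers messages in order. The receiver places delivered messages in an inbox and \emph{processes} them in order. It does so at once, unless it is suspended as described below. A message is \emph{in transit} from its issue until it is processed.

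\para{Links and quotas:} For each child $u$, an internal node $v$ stores a number $m_u$ of links to $u$. Its \emph{quota} is $q_v=\sum_u m_u$. A leaf stores a quota $q_v\in\{0,1\}$. Initially $q_v$ and $m_v$ equal the number of servers in $T_v$. A node is \emph{asleep} if its quota is zero and \emph{awake} otherwise. An internal node also keeps a \emph{list} $L_v$ of children, which is initially empty.

\para{Registers:} Every internal non-root node $v$ owns counters $c_{v,1},\dots,c_{v,k}\in\{0,\dots,16\}$, initially zero. We call $j$ the \emph{rank} of $c_{v,j}$. A node may also hold borrowed counters. These have one common rank and belong to its parent, its grandparent, and so on up to some ancestor.

\emph{Register $j$} of $v$ is the sequence consisting of $c_{v,j}$, followed by the borrowed counters from bottom to top if their rank is $j$. It is \emph{full} if all its counters equal $16$. To \emph{increment} a register that is not full, add one to its first counter below $16$ and set all earlier counters to $1$.

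\para{Upon a leaf $v$ invoking a request:} If $q_v=0$, the leaf sets $q_v:=1$ and issues a probe to its parent.

\para{Upon processing a probe:} A leaf sets its quota to zero, and the probe ends. An internal node runs Algorithm~\ref{alg:probe}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{the probe came from a child $u$}{$m_u:=m_u+1$}
$j:=\sum_u m_u$ \tcp*{the rank of this step}
\eIf{the probe came from a child, $L_v=\emptyset$, $j\le k$, and ($j=1$ or register $j$ is full)}{
 $c_{v,j}:=0$\;
 issue the probe to the parent\;
}{
 \If{$L_v=\emptyset$}{
  $L_v:=\{u: m_u\ge1\}$ \tcp*{a round of rank $j$ starts}
  \lIf{$j\le k$}{increment register $j$}
 }
 remove an arbitrary child $u$ from $L_v$, set $m_u:=m_u-1$, and issue the probe to $u$\;
}
\caption{Upon an internal node $v$ processing a probe (atomically)}
\label{alg:probe}
\end{algorithm}

A \emph{wake-up} of $v$ is an upward step of a probe, from a leaf or an internal node $v$, that raises $q_v$ from $0$ to $1$. The root always has quota $k$, so its rounds have rank $k+1$.

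\para{Loans:} A round is a \emph{bounce} if it is started by a probe from a child $u$ and lists only $u$. Suppose that $v$ performs a bounce of rank $j$ and that its inbox contains no further probe or recall. Then $v$ \emph{lends} its entire register $j$ to $u$ by attaching it to the downward probe.

A node with an outstanding loan takes it back before it processes any probe or recall. To do so, it issues a \emph{recall} to the borrower and suspends work on its inbox. When the borrower processes the recall, it issues a \emph{return} with the current values of the borrowed counters. A return skips the inbox and ends the suspension.

\para{Tokens and bundles:} The schedules are built by messages called \emph{carriers}. A carrier stands for a sequence of requests and stores the first and the last of them. There are $k$ carriers called \emph{tokens}. They start at the leaves of the servers and stand for the dummy requests. A token is a message, and the physical server does not follow it. Each new request, after the rule for its leaf above, creates a carrier called a \emph{bundle}, which stands for that request alone.

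For each neighbor $u$, node $v$ maintains the \emph{balance}
\[
o_v(u)=\#\{\text{probes and tokens processed from }u\}-\#\{\text{probes and tokens issued to }u\}.
\]
After every event, $v$ applies the following rules in order.
\begin{enumerate}
\item While $v$ holds a bundle and another carrier, it appends the bundle to that carrier. It sends a \emph{notification}, directly and without waiting, to the node of the carrier's previous last request. The notification names the first request of the bundle as the successor.
\item While $v$ holds a token and $o_v(u)>0$ for some $u$, it issues a token to $u$.
\item If $v$ is an awake internal node and holds a bundle, it issues the bundle to a child $u$ with $m_u\ge1$.
\item If $v$ holds a bundle and has been asleep for the last $w_v$ time units, it issues the bundle to its parent.
\end{enumerate}

\subsection{Correctness of Rota}

\begin{lemma}\label{le:inv}
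Algorithm~\ref{alg:probe} is always executable, and the following hold between steps.
\begin{enumerate}
\item[(i)] The quota $q_u$ equals $m_u$ plus the number of probes in transit on edge $u$, and $0\le q_u\le k$.
\item[(ii)] Every $u\in L_v$ has $m_u\ge1$.
\item[(iii)] We have $c_{v,j}=0$ for $j\le q_v$, and $c_{v,1}\le1$.
\end{enumerate}
Every probe first climbs and then descends to a leaf. Every bounce has rank between $2$ and $k$.
\end{lemma}
\begin{proof}
We use induction over the steps. Issuing an upward probe on edge $u$ raises $q_u$, and processing it raises $m_u$. Issuing a downward probe lowers $m_u$, and processing it lowers $q_u$. A quota is raised only to a value $j\le k$. This gives (i), and shows that a node is awake when it processes a probe from its parent. Statement (ii) holds because $m_u$ decreases only when $u$ leaves the list.

By (ii), a probe that comes from a child to a sleeping node finds an empty list and goes up. A bounce with child $u$ therefore has rank $2\le j=m_u\le k$.

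An upward step of rank $j$ sets $c_{v,j}=0$, and any other step of rank $j$ leaves $q_v=j-1$. While $c_{v,j}$ is on loan, $v$ processes no probes, so $q_v$ stays $j-1$. The counter $c_{v,1}$ is incremented only when $q_v$ drops from $1$ to $0$. This gives (iii).

Finally, no full register is incremented. For a probe from a child this follows from the test in the algorithm. For a probe from the parent it follows from (iii), since $j$ is the old quota. A probe from the parent is always sent on downward.
\end{proof}

Call a leaf \emph{short} if it is awake and holds no token.

\begin{lemma}\label{le:tokens}
Each edge is crossed by tokens at most as often as by probes. Between steps, the number of short leaves is at most the number of probes and tokens in transit.
\end{lemma}
\begin{proof}
Just after $u$ issues a token to $v$, we have $o_u(v)\ge0$. Since messages are processed in order, $o_v(u)\le0$ just after $v$ processes this token. So the positive part of $o_v(u)$ grows only when $v$ processes a probe from $u$. It drops by one with each token issued to $u$. This proves the first claim.

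Let $Z$ be the set of nodes without a token. For $v\in Z$, the sum $-\sum_u o_v(u)$ equals $q_v$ if $v$ is a leaf and $0$ otherwise. Hence the number of short leaves is $-\sum_{v\in Z}\sum_u o_v(u)$. The number of probes and tokens in transit on an edge $\{u,v\}$ is $-o_v(u)-o_u(v)$. If $u\notin Z$, then $o_u(v)\le0$ by Rule~2. So no edge contributes more to the sum than the number in transit on it.
\end{proof}

\begin{lemma}\label{le:down}
A node is awake when it processes a bundle from its parent.
\end{lemma}
\begin{proof}
Let $u$ be the node. When the bundle was issued, $m_u\ge1$. When it is processed, $u$ has processed exactly the downward probes issued before it. Also, $u$ has issued all upward probes that the parent had counted in $m_u$. So $q_u\ge1$.
\end{proof}

\begin{theorem}
For every finite set of requests and all finite latencies, \rota\ terminates and produces $k$ schedules that contain all requests.
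\end{theorem}
\begin{proof}
Every suspension ends, by induction on the height, since a node waits only for a child. There are finitely many probe steps by Lemma~\ref{le:inv}, and hence finitely many recalls, returns and token steps. By Lemma~\ref{le:down}, a bundle climbs and then descends to an awake leaf, unless it is merged on the way. It moves again only after a probe ends at that leaf. So the execution terminates.

At the end no leaf is short, by Lemma~\ref{le:tokens}. Rules~1, 3 and~4 then show that no bundle is left. The carriers always stand for disjoint sequences that cover all invoked requests. Thus the final sequences of the tokens are the required schedules.
\end{proof}

\section{Analysis in a Nutshell}

We now assume that latencies are at most the edge weights. The weight of a message step is the weight of its edge, and the weight of a round at $v$ is $\bar w_v$. A bounce with child $u$ is \emph{crossed} if an upward probe is in transit on edge $u$ at some moment after the bounce and before $u$ processes its downward probe. The analysis uses three quantities:
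\begin{itemize}
\item $U$, the total weight of all upward probe steps;
\item $W$, the total weight of all wake-ups;
\item $X$, the total weight of all crossed bounces.
\end{itemize}
Probes begin and end at leaves, so their downward steps also have total weight $U$.

Tokens retrace probes, and bundles wait only while some message is in transit or a timer is running. This gives the first reduction.

\begin{lemma}\label{le:cost}
The cost of \rota\ is $O(U)$. So is the total distance traveled by the servers.
\end{lemma}

An upward step that is not a wake-up is earned by rounds. Most rounds that list several children send down more probes than they earn, and the surplus must come from wake-ups. Bounces have no surplus, but loans prevent consecutive bounces with the same child unless messages cross.

\begin{lemma}\label{le:traffic}
$U\le7(W+X)$.
\end{lemma}

Finally, we compare the quotas and counters with the number of offline schedules present in each subtree. A potential function decreases at wake-ups and crossed bounces. It can increase when an offline schedule crosses an edge or runs backward in time, and $\opt_T$ pays for both. Since every message takes time proportional to its weight, only a limited increase is possible per unit of time.

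\begin{lemma}\label{le:main}
$W+X\le26k\cdot\opt_T$.
\end{lemma}

\begin{lemma}\label{le:oneshot}
If all requests are simultaneous, then $W+X\le2\,\opt_T$.
\end{lemma}

\section{Analysis}

We begin with the timing of messages.

\begin{lemma}\label{le:time}
Every message issued on an edge of weight $w$ is in transit for at least $w$ and at most $7w$ time units.
\end{lemma}
\begin{proof}
The message is delivered between $w$ and $2w$ time units after its issue. It then waits for at most one suspension of the receiver, because a new loan is made only when no further probe or recall is in the inbox. A suspension of $v$ consists of the delivery of a recall, at most one suspension of a child, and the delivery of a return. By induction it lasts at most $4\bar w_v+5\bar w_v/16<5\bar w_v$. For either end $v$ of the edge that can be suspended, $\bar w_v\le w$.
\end{proof}

In particular, a probe that climbs to $v$ is processed there less than $7w_v/15<w_v/2$ time units after its request was invoked.

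\subsection{Optimal Schedules on HSTs}\label{sec:opt}

Fix schedules that attain $\opt_T$. Append to each of them a final request at time $\infty$, at the leaf of its last request. This costs nothing. A \emph{visit} of a schedule to a node $v$ is a maximal block of consecutive requests in $T_v$. Its \emph{span} is the closed interval between the earliest and the latest invocation time in the block. Let $x_v(t)$ be the number of schedules that have a visit to $v$ whose span contains $t$.

We regard $x_v$ as starting at the initial number of servers in $T_v$ and changing in unit steps. Increases at time $t$ take place before the protocol's steps at time $t$, and decreases take place after them.

\begin{lemma}\label{le:opt}
\begin{enumerate}
\item[(i)] The root has $x_v=k$, and $x_u\le x_v$ for every child $u$ of a node $v$. If a request is invoked in $T_v$ at time $t$, then $x_v(t)\ge1$.
\item[(ii)] $\sum_v w_v\cdot\#\{\text{changes of }x_v\}\le\opt_T$.
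\item[(iii)] $\sum_v\int_0^\infty\bigl(\sum_u x_u(t)-x_v(t)\bigr)^+dt\le2\,\opt_T$, where $v$ ranges over internal nodes and $u$ over the children of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) holds because each visit to a child lies within a visit to its parent. For (ii), a visit causes at most one increase and at most one decrease. It causes an increase only if the schedule enters $T_v$ at the start of the visit, and a decrease only if the schedule leaves $T_v$ at its end. Each such crossing of edge $v$ contributes $w_v$ to the length of the schedule.

By subadditivity of the positive part, it suffices to prove (iii) for a single schedule. Let $t>0$ be no invocation time. The nodes with $x_v(t)=1$ form a subtree containing the root. If this subtree has $\ell$ leaves, the integrand summed over $v$ equals $\ell-1$. Each of these leaves has a visit that contains two consecutive requests on opposite sides of $t$, and the $\ell$ pairs are distinct.

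Suppose that $\beta(t)$ consecutive pairs cross $t$ backward in time. Then exactly $\beta(t)+1$ cross it forward, so $\ell-1\le2\beta(t)$. Finally, $\int\beta(t)\,dt=\sum_{(r',r)}(t_{r'}-t_r)^+$ is at most the cost of the schedule.
\end{proof}

\subsection{The Cost of Building the Schedules}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:cost}}]
Probe steps have total weight $2U$. Token steps have weight at most $2U$ by Lemma~\ref{le:tokens}. Each recall and each return belongs to a downward probe on the same edge, so together they have weight at most $2U$.

\emph{Bundles.} We claim that $v$ issues a bundle upward only $w_v$ time units after a probe put it to sleep, and at most once for each such probe. We use induction on the height. A sleeping leaf gets no new bundle, by Lemma~\ref{le:down} and because a request wakes it.

Let $v$ be internal, and suppose that it processes a bundle while asleep. The bundle comes from a child $u$. By induction, $u$ issued it $\bar w_v$ time units after processing a probe from $v$. That probe was issued no later than the start of the current sleep of $v$, so this sleep was itself started by a probe. By Lemma~\ref{le:time}, the bundle is processed at most $(7+1+7)\bar w_v<w_v$ time units after the sleep began. Hence all bundles of one sleep are merged before Rule~4 applies, and the claim follows.

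Upward bundle steps therefore have weight at most $U$. Bundles are created only at leaves, so each level has at most as many downward as upward bundle steps. The total is at most $2U$.

\emph{Notifications and servers.} A notification travels no farther than its carrier has moved since its last request became last in it. No carrier step is charged twice in this way, so notifications have total length at most $4U$. The distance from a predecessor to its successor is at most the length of the notification plus the distance traveled by the appended bundle. So the servers travel at most $6U$.

\emph{Delays.} The delay of a request is the time for which it is first in a bundle, plus the latency of one notification. Bundles spend total time at most $7\cdot2U$ in transit. By the claim, they spend at most $U$ at sleeping nodes. At all other times a bundle is at a short leaf, and each leaf holds at most one. By Lemmas~\ref{le:tokens} and~\ref{le:time}, this accounts for at most $7\cdot4U$.
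\end{proof}

\subsection{The Traffic of Probes}

Define the \emph{value} of a counter $c_{v,j}$ as $c_{v,j}\bar w_v$, wherever it is held. An increment at $v$ can be described as follows. Going from top to bottom through the initial full counters of the register, transfer the whole value of each to the next counter above it. Then add one to $c_{v,j}$. So an increment at $v$ raises the total value by exactly $\bar w_v$.

\begin{proof}[\textbf{Proof of Lemma~\ref{le:traffic}}]
Let $F$ be the total weight of all rounds, $F^*$ that of the rounds of rank $k+1$, and $C$ the final value of all counters. An upward step on edge $v$ that is not a wake-up removes value $w_v$. Therefore $U-W+C\le F-F^*$.

Each downward step belongs to a round, and each round has at least one such step. So $U=F+S$, where $S$ is the weight of the downward steps that are not first in their round. Combining the two relations gives
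\begin{equation}\label{eq:surplus}
S+C+F^*\le W.
\end{equation}

Let $F'$ be the weight of the rounds that are not bounces or are the last round of their node. These rounds fall into the following classes.
\begin{itemize}
\item Last rounds at nodes $v$ such that some probe crosses edge $v$. They weigh at most $2U/16$.
\item Last rounds at all other nodes $v$. Such a round has rank $k+1$, or it leaves a positive counter at $v$ that is never reset to zero. They weigh at most $F^*+C$.
\item Rounds started by a probe from the parent. They weigh at most $U/16$.
\item Rounds that are not last and list at least two children. Each listed child receives a probe, so they weigh at most $S$.
\end{itemize}
By \eqref{eq:surplus}, $F'\le W+3U/16$.

Now consider a bounce of rank $j$ at $v$ with child $u$. It leaves $L_v=\emptyset$ and $m_u=j-1\ge1$. We distinguish cases by the next probe or recall that $v$ processes.
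\begin{enumerate}
\item There is none. Then the bounce is the last round at $v$.
\item It is a probe from another child and is not sent up. Then it starts a round that lists two children.
\item It comes from the parent, or it is a probe that is sent up.
\item It is a probe from $u$ and is not sent up.
\end{enumerate}
The bounces of Cases~1 and~2 weigh at most $F'$ together. Downward probes, recalls and upward probes each have weight at most $U$, so the bounces of Case~3 weigh at most $3U/16$.

We show that a bounce of Case~4 is crossed. Suppose that it is not. Then $u$ issued the next probe after processing the downward probe of the bounce. So the inbox of $v$ held no other probe or recall at the bounce, and $v$ lent its register $j$ to $u$. When $u$ had processed the loan, no probe was in transit on edge $u$, and $q_u=m_u=j-1$. The next upward step of $u$ therefore had rank $j\ge2$, and its register $j$ was full. That register included the loan, since $v$ recalls it only after this probe is delivered. A loan all of whose counters equal $16$ is not changed by increments. So $v$ gets back a full register $j$ and sends the probe up, a contradiction.

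Thus all bounces together weigh at most $F'+3U/16+X$, and
\[
U=F+S\le2F'+\tfrac3{16}U+X+W\le3W+X+\tfrac9{16}U .
\]
This implies $U\le7(W+X)$.
\end{proof}

\subsection{The Potential Function}\label{sec:pot}

For a non-root node $u$ with parent $v$, let $P_u$ be the number of upward probes in transit on edge $u$, and put
\[
z_u=m_u-\ind{u\in L_v}+P_u .
\]
This number rises by one when $u$ issues an upward probe, drops by one when $v$ lists $u$, and does not change otherwise. By Lemma~\ref{le:inv}, $0\le z_u\le q_u$. Hence
\[
y_{u,j}=\ind{j\le z_u}+c_{u,j}/16
\]
lies in $[0,1]$, where the counters of a leaf are taken to be zero. For a function $\psi(j,x)$, define
\[
\Psi=\sum_{v\ne\text{root}}w_v\sum_{j=1}^k\psi(j,x_v)\bigl(y_{v,j}-\ind{j\le x_v}\bigr).
\]
Initially $\Psi=0$.

\begin{lemma}\label{le:changes}
Let $\psi$ be nondecreasing in $j$ and nonincreasing in $x$, with $\psi(k+1,x)\ge0$ for $0\le x\le k$. Assume that $0\le x_u\le x_v\le k$ whenever $u$ is a child of $v$. The protocol changes $\Psi$ only as follows, where $z$ and $P$ are taken just before the listing or the upward step.
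\begin{enumerate}
\item[(a)] A round of rank $j$ at $v$ that lists the set $A$ has
\[
\Delta\Psi\le\bar w_v\Bigl(\psi(j,x_v)-\sum_{u\in A}\psi(z_u,x_u)\Bigr).
\]
Here $z_u=m_u+P_u$ and $\sum_{u\in A}m_u=j$.
\item[(b)] An upward step of rank $j\ge2$ at $v$ has $\Delta\Psi=w_v\bigl(\psi(z_v+1,x_v)-\psi(j,x_v)\bigr)\le0$.
\item[(c)] A wake-up of $v$ has $\Delta\Psi=\theta\,w_v\,\psi(1,x_v)$ with $\theta\in\{15/16,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), listing $u$ lowers $y_{u,z_u}$ by one. If $j\le k$, the increment adds value $\bar w_v$ to $c_{v,j}$, after transferring values from nodes to their parents at rank $j$. The transfers do not raise $\Psi$, by the monotonicity of $x$ and $\psi$. If $j=k+1$, there is no increment and $\psi(j,x_v)\ge0$.

In (b), $c_{v,j}$ drops from $16$ to $0$ and $z_v$ rises by one, and $z_v\le q_v=j-1$ beforehand. In (c), $y_{v,1}$ rises from $0$ or $1/16$ to $1$.
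\end{proof}

We account for crossed bounces as follows. A crossed bounce with child $u$ is \emph{early} if $P_u\ge1$ when it starts, and \emph{late} otherwise. The \emph{witness} of a late bounce is the next upward step of $u$. A downward probe is in transit on edge $u$ at that step, so its rank $j$ satisfies
\begin{equation}\label{eq:witness}
z_u+1\le j-1 .
\end{equation}
Different late bounces have different witnesses, because another bounce with $u$ can start only after the witness probe has arrived.

\subsection{Requests Invoked over Time}

In this subsection $x_v$ is the function of Section~\ref{sec:opt}, and
\[
\psi(j,x)=j-2x+2k\cdot\ind{j>x}.
\]
This function satisfies the hypotheses of Lemma~\ref{le:changes}. It is negative for $1\le j\le x$ and positive for $j>x$. So every term of $\Psi$ is nonnegative.

Call a round of rank $j$ at $v$ with list $A$ \emph{bad} if $j>x_v$ and $z_u\le x_u$ for all $u\in A$. Lemma~\ref{le:changes}(a) gives
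\begin{equation}\label{eq:round}
\Delta\Psi\le\bar w_v\Bigl(\varepsilon-\sum_{u\in A}P_u\Bigr),
\qquad
\varepsilon=2\Bigl(\sum_{u\in A}x_u-x_v\Bigr)^++2k\cdot\ind{\text{the round is bad}}.
\end{equation}
We call $\bar w_v\varepsilon$ the \emph{error} of the round. It vanishes whenever $x_v\ge\sum_u x_u$, so errors occur only where offline schedules overlap themselves in time or move.

\begin{lemma}\label{le:error}
The errors of all rounds sum to at most $16k\cdot\opt_T$.
\end{lemma}
\begin{proof}
Fix an internal node $v$ and cut time into half-open windows of length $\bar w_v$. For one window, let $\hat x_u$ be the maximum of $x_u$ for each child $u$, and let $\check x_v$ be the minimum of $x_v$. Put $b=(\sum_u\hat x_u-\check x_v)^+$. We show that the values $\varepsilon$ in this window sum to at most $4kb$.

During the window, let $a_u$ be $m_u-\ind{u\in L_v}$ plus the number of probes from $u$ that $v$ will process in the rest of the window. By Lemma~\ref{le:time}, these probes were issued before the window began. Hence $0\le a_u\le z_u\le k$. The number $a_u$ drops by one when $u$ is listed and is otherwise constant. So each child is listed at most $k$ times in the window.

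Choose numbers $0\le b_u\le\hat x_u$ with $\sum_u b_u=b$. Then $\sum_u(\hat x_u-b_u)\le\check x_v$, and each round satisfies
\[
\Bigl(\sum_{u\in A}x_u-x_v\Bigr)^+\le\sum_{u\in A}b_u .
\]
The first terms of $\varepsilon$ therefore sum to at most $2kb$.

Next consider the integer $\sum_u\min\{a_u,\hat x_u\}$. It never increases and is at most $\sum_u\hat x_u$. At the start of a bad round, every listed child has $1\le m_u\le a_u\le z_u\le\hat x_u$. So the integer is at least $j\ge\check x_v+1$, and the round decreases it. Hence the window contains at most $b$ bad rounds, and the second terms also sum to at most $2kb$.

For every time $t$ in the window, $b$ is at most $(\sum_u x_u(t)-x_v(t))^+$ plus the number of changes of $x_v$ and of the $x_u$ in the window. Integrate over the window and sum over all windows and nodes. Lemma~\ref{le:opt} gives
\[
\sum\bar w_v\,b\le\bigl(2+1+\tfrac1{16}\bigr)\opt_T\le4\,\opt_T.\qedhere
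\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:main}}]
We add up all changes of $\Psi$.

\emph{Changes of $x_v$.} Suppose that $x_v$ changes between $x$ and $x+1$. Each term with $j\ne x+1$ changes by at most $2w_v$. The term with $j=x+1$ lies in $[0,(2k+1)w_v]$ before and after. So $\Psi$ changes by at most $4kw_v$. By Lemma~\ref{le:opt}(ii), the total is at most $4k\cdot\opt_T$.

\emph{Rounds, and upward steps other than wake-ups.} By \eqref{eq:round}, each early bounce contributes at most its error minus its weight. Since $\psi(j,x)-\psi(j-1,x)\ge1$, inequality \eqref{eq:witness} and Lemma~\ref{le:changes}(b) show that each witness lowers $\Psi$ by at least the weight of its bounce. By Lemma~\ref{le:error}, the total is at most $16k\cdot\opt_T-X$.

\emph{Wake-ups.} If $x_v\ge1$, a wake-up of $v$ lowers $\Psi$ by at least $\frac{15}{16}w_v$. If $x_v=0$, it raises $\Psi$ by at most $(2k+1)w_v$. Let $W_0$ be the weight of the wake-ups of the second kind.

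Such a wake-up follows a request in $T_v$ by less than $w_v/2$ time units, and $x_v\ge1$ held at that request. So $x_v$ has decreased in between. Between two wake-ups of $v$, a probe must go up edge $v$ and afterwards a probe must come down, which takes at least $2w_v$ time units. Different wake-ups of $v$ thus correspond to different decreases. Lemma~\ref{le:opt}(ii) gives $W_0\le\opt_T$.

Since $\Psi$ starts at zero and is never negative,
\[
\tfrac{15}{16}W+X\le20k\cdot\opt_T+(2k+2)W_0\le24k\cdot\opt_T.\qedhere
\]
\end{proof}

\subsection{One-Shot Executions}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:oneshot}}]
Now let $x_v$ be constant and equal to the initial number of servers in $T_v$. Let the requests be invoked at time $t_0$. A non-root node $v$ handles all requests and all probes from its children before time $t_0+w_v/2$. It processes no probe from its parent before time $t_0+w_v$. So its quota has not yet decreased when it handles a request or a probe from a child, and $q_v\ge x_v$ at these moments.

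In particular, $v$ wakes up at most once, and only if $T_v$ contains a request and initially no server. Some optimal schedule then crosses edge $v$. Hence $W\le\opt_T$.

Apply Lemma~\ref{le:changes} with $\psi(j,x)=(j-x)^+$. Again $\Psi\ge0$. Since $x_v\ge\sum_{u\in A}x_u$, every round satisfies
\[
(j-x_v)^+\le\sum_{u\in A}(m_u-x_u)^+\le\sum_{u\in A}(z_u-x_u)^+ .
\]
So only wake-ups raise $\Psi$, by at most $W$ in total.

An early bounce has $j>x_v\ge x_u$ and $z_u\ge j+1$, so it lowers $\Psi$ by at least its weight. A witness at $u$ has rank $j>x_u$, so by \eqref{eq:witness} it lowers $\Psi$ by at least $w_u$. Therefore $X\le W$.
\end{proof}

\subsection{DSMS on HSTs and on General Networks}

\begin{proof}[\textbf{Proof of Theorems~\ref{th:graph} and~\ref{th:hst}}]
Run \rota\ on the overlay of Lemma~\ref{le:overlay}, routing each tree edge along a shortest path of $G$. The latency of a tree edge is then at most its weight. By Lemmas~\ref{le:cost}--\ref{le:oneshot}, the cost is $O(k)\cdot\opt_T$ for all such latencies, and $O(1)\cdot\opt_T$ for simultaneous requests.

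Evaluating on $T$ the schedules that are optimal for $G$ gives
\[
\opt_T\le\sum_{(r',r)}\bigl(d_T(v_{r'},v_r)+(t_{r'}-t_r)^+\bigr).
\]
If $G$ is an HST, this is $O(\opt_G)$. In general, these schedules do not depend on $T$, so the expectation is $O(\log n)\cdot\opt_G$.
\end{proof}

\begin{remark}
Lemma~\ref{le:cost} also bounds the movement of the servers. The ratios $O(k)$ on HSTs and $O(k\log n)$ on general networks therefore hold, with timers, for the distributed $k$-server problem as well, whenever moving a server costs at least as much as sending a message over the same distance.
\end{remark}

\section{Lower Bound}

Unless stated otherwise, executions in this section are synchronous. We consider protocols with finite expected cost on every input. We first show that long pauses make clocks harmless.

\begin{lemma}\label{le:space}
For every protocol and every $N$, there are times $1\le t_1<\dots<t_{N+1}$ such that the following holds with probability at least $1/2$ over the protocol's random choices. For every $0\le i\le N$ and every input that has at most one request at each of $t_1,\dots,t_i$ and no other requests, all requests are scheduled and all messages are delivered before $t_{i+1}$.
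\end{lemma}
\begin{proof}
Given $t_1,\dots,t_i$, there are finitely many such inputs. On each, the cost is almost surely finite, and every message costs at least $1$. Choose $t_{i+1}$ so large that the claim for $i$ fails with probability at most $1/(2N+2)$.
\end{proof}

Fix random choices for which the conclusion holds, and call $[t_i,t_{i+1})$ \emph{step $i$}. Two facts follow.
\begin{enumerate}
\item[(F1)] A node that invokes no request in step $i$ sends nothing in that step before it has received a message in that step. Until then it cannot tell that the input has not ended.
\item[(F2)] The request of step $i$ is scheduled within that step, behind one of the $k$ current \emph{tails}, that is, last requests of the schedules.
\end{enumerate}

We use random inputs made of independent blocks of steps. Suppose that each block costs the offline schedules at most $\omega$. Suppose also that, after any history, it costs the protocol at least $\gamma$ in expectation for all such random choices. Letting the number of blocks grow shows that the competitive ratio is at least $\gamma/(2\omega)$, whatever additive constant is allowed.

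\begin{lemma}\label{le:star}
On a star with at least $k+1$ leaves, the competitive ratio is at least $k/16$.
\end{lemma}
\begin{proof}
Use $k+1$ leaves, including those of the servers. A \emph{full} block consists of $k$ sweeps, in each of which these leaves invoke one request each, in successive steps. The actual block omits all requests of one uniformly random leaf $h$. At most one offline move per block is needed, so $\omega=2$.

At the start of a sweep, one of the $k+1$ leaves holds no tail. So a full block causes at least $k$ messages. The first $\lceil k/2\rceil$ of them involve at most $(k+1)/2$ leaves. With probability at least $1/2$, the leaf $h$ is not among these. In that case (F1) shows that $h$ stays silent in the actual block until these messages have been sent. The other nodes cannot distinguish the two blocks until then, so they send the same messages. Thus $\gamma=k/4$.
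\end{proof}

\begin{lemma}\label{le:cube}
On the $d$-dimensional hypercube with $k\le d$ servers and $d$ sufficiently large, the competitive ratio is $\Omega(d)$.
\end{lemma}
\begin{proof}
Let $s=\lfloor d/2400\rfloor$. A block has $s$ steps, which we number $1,\dots,s$, with requests at nodes $p_1,\dots,p_s$. The node $p_1$ is uniformly random. Each further node is obtained by flipping a uniformly random coordinate that has not yet been flipped in the block. One server can follow the requests, so $\omega=2d$.

Fix the history before the block. Let $C_i$ be the number of messages in step $i$, and let $C=\sum_i\E[C_i]$. Let $S_i$ consist of $p_i$ and the endpoints of these messages. By (F1), the edges used by the messages connect $S_i$.

Consider also the \emph{solo} execution, which has the same history but only the request of step $i$ in this block. Let $E_i$ consist of $p_i$ and the endpoints of the first $s$ messages of step $i$ in the solo execution. This set is connected and depends only on $p_i$. Its nodes differ from $p_i$ only within a set $I$ of at most $s$ coordinates.

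\emph{A cheap step needs an intersection.} Suppose that $C_i\le s$, and let $Z=S_1\cup\dots\cup S_{i-1}$. We claim that $E_i$ meets $Z$ or contains a node that held a tail at the start of the block. This is clear if $p_i\in Z$, so assume otherwise.

Nodes outside $Z$ begin step $i$ in the same state in both executions. Nodes in $Z$ are silent until they are contacted. So both executions send the same messages up to and including the first moment at which a message is sent to $Z$. If there is such a moment, then $E_i$ meets $Z$. If not, then $E_i=S_i$, and by (F2) this set contains the node of a tail. That node is outside $Z$, so the tail dates from before the block. This proves the claim.

\emph{Intersections are unlikely.} Since $p_i$ is uniform, $E_i$ contains the node of an old tail with probability at most $k\,2^{-\Omega(d)}$.

Now fix $1\le\ell<i$, and let $J$ be the set of $\ell$ coordinates in which $p_i$ and $p_{i-\ell}$ differ. Suppose that $z\in E_i\cap S_{i-\ell}$. Every coordinate in $J$ belongs to $I$ or is one in which $z$ differs from $p_{i-\ell}$. Moreover, $z$ is within distance $2s$ of $p_{i-\ell}$.

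Cut a closed walk around a spanning tree of $S_{i-\ell}$ into at most $1+2C_{i-\ell}/s$ pieces of length at most $s$. If a piece comes within distance $2s$ of $p_{i-\ell}$, its nodes differ from $p_{i-\ell}$ only within a set of at most $3s$ coordinates. At least half of $J$ therefore lies in $I$ or in one of these sets.

Given $p_i$, the set $J$ is a uniform $\ell$-subset of all coordinates. Given the first $i-\ell$ steps, it is a uniform $\ell$-subset of at least $d/2$ coordinates. In either case, a fixed set of at most $3s$ coordinates contains half of $J$ with probability at most $2^\ell(6s/d)^{\ell/2}\le10^{-\ell}$. Hence
\[
\Pr[E_i\cap S_{i-\ell}\ne\emptyset]\le\bigl(2+2\,\E[C_{i-\ell}]/s\bigr)\,10^{-\ell}.
\]

Summing over $i$ and $\ell$, the expected number of steps with $C_i\le s$ is at most $s/3+2C/(9s)$ for large $d$. Every other step has more than $s$ messages. So $C\ge s\bigl(2s/3-2C/(9s)\bigr)$, which gives $C\ge s^2/2$. We may take $\gamma=s^2/2=\Omega(d^2)$.
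\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lb}}]
Let $d=\lfloor\log_2n\rfloor$. If $k\ge d$, or if $d$ is below the constant required in Lemma~\ref{le:cube}, use the star on $n$ nodes and Lemma~\ref{le:star}. Otherwise use the $d$-dimensional hypercube, and attach the remaining $n-2^d$ nodes as leaves to one of its nodes. That node can simulate them, so Lemma~\ref{le:cube} applies. The claim for HSTs is Lemma~\ref{le:star}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:timers}}]
Take the path $a',a,b$ with edge weights $1$ and $D$, and put the servers at $a$ and $b$. Suppose that a protocol that cannot measure time is $c$-competitive. Let $N\ge4c(D+1)$, and let $a'$ and $a$ alternately invoke $N$ requests at the times of Lemma~\ref{le:space}, with synchronous communication. Here $\opt\le D+1$.

If the conclusion of the lemma holds and the dummy request at $b$ gets no successor, the cost is at least $N$. This has probability at most $1/4$. So with probability at least $1/4$, the execution ends before $t_{N+1}$ with both tails in $\{a,a'\}$.

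Now divide all invocation times and latencies by $t_{N+1}$. This is a legal asynchronous execution, and the protocol behaves exactly as before. At time $1$, let $b$ invoke a request, and from then on let latencies equal the weights. With probability at least $1/4$, this request costs at least $D$. Offline, the first server can take all requests at $a$ and then all requests at $a'$, while the second stays at $b$. This gives $\opt\le1$, and hence $c\ge D/4$.
\end{proof}

\appendix
\section{Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Definition}\\ \hline
$w_v$, $\bar w_v$ & weight of the edge above $v$; weight of the edges below $v$\\
$q_v$, $m_v$ & quota of $v$; number of links from its parent to $v$\\
$L_v$ & children still to receive a probe in the current round of $v$\\
$c_{v,j}$ & counter of rank $j$ owned by $v$\\
$o_v(u)$ & balance of $v$ with its neighbor $u$\\
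$U$, $W$, $X$ & weight of upward probe steps, wake-ups, and crossed bounces\\
$x_v$ & number of offline schedules present in $T_v$\\
$P_v$ & number of upward probes in transit on edge $v$\\
$z_v$, $y_{v,j}$, $\Psi$ & variables and potential of Section~\ref{sec:pot}\\ \hline
\end{tabular}
\end{center}

\end{document}
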